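# The Welfare of Rationing under Price Rigidities: A Tight log log Bound for Log-Concave and Related Heavy-Tailed Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Price ceilings are imposed for the sake of equality, and they force a seller to ration. We compare the welfare of rationing with the *second best*: the largest expected welfare of a Bayesian incentive compatible, ex post individually rational mechanism that obeys the same price bounds. There are $m$ items and $n$ independent unit-demand buyers. Each buyer's vector of values, net of the price floors, is nonnegative and has a $(-\gamma)$-concave distribution with $0\le\gamma<1$. This class contains all log-concave distributions, however correlated, and some with Pareto tails.

For identically distributed buyers and arbitrary ceilings, a strategyproof auction that rations by one priority order obtains an $\Omega((1-\gamma)^2/\log\log m)$ fraction of the second best. For fixed $\gamma$, no lottery over deterministic strategyproof mechanisms has a guarantee of better order. If each buyer may also claim priority for one item, every equilibrium with sincere values obtains a $(1-\gamma)/22$ fraction. Both auctions use no knowledge of the distribution, run in strongly polynomial time, and end in a constrained Walrasian equilibrium.

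## 1 Introduction

An ascending auction finds out who needs an item by letting its price rise. A price ceiling stops this process. A housing authority that caps prices must therefore choose among applicants who are all willing to pay, without knowing who would gain most.

Talman and Yang [2008] introduced *constrained Walrasian equilibria* for such markets and gave auctions that find them. Yang and Zhang [2013] studied the core property of the outcome. Huang, Lou and Wen [2014] gave an algorithmic version with lotteries, called MAPR, as a way to balance efficiency and equality, and observed that it can be manipulated. Andersson and Svensson [2014] ration by priorities and obtain a rule that is constrained efficient and non-manipulable on almost all preference profiles.

These results do not say how much welfare rationing loses. Some loss is forced by the ceilings. The question for a designer is whether another mechanism, under the same ceilings, could do much better. It might offer a menu of lotteries, or make buyers give up a chance at one house for a better chance at another.

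The closest quantitative results use other benchmarks. Without money, random priority loses a factor $\Theta(\sqrt n)$ against the full-information optimum for normalized values [Filos-Ratsikas *et al.*, 2014]. For a single item and a common budget, Feng and Hartline [2018] approximate the optimal mechanism. In *money burning*, payments are unbounded but wasted [Hartline and Roughgarden, 2008]. There, Goldner and Lundy [2025] and Noda and Okada [2024] analyze i.i.d. item values, and Goldner *et al.* [2026] and Cai *et al.* [2026] obtain constant approximations for independent item values. The money-burning optimum can exceed what is possible under ceilings by a polynomial factor (Example 1). We know of no earlier approximation of the second best under given ceilings on heterogeneous items.

This paper gives such approximations, under the distributional assumption of Section 2. Its contributions are:

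- An upper bound on the welfare of every incentive compatible, individually rational mechanism that obeys the ceilings (Theorem 1).
- For i.i.d. buyers and fixed $\gamma$, a proof that priority rationing is within $O(\log\log m)$ of the second best for all ceilings (Theorem 3). No lottery over deterministic strategyproof mechanisms improves this order (Theorem 4). In particular, on these priors serial dictatorship has worst-case ratio $\Theta(\log\log m)$ against the best Bayesian mechanism without money.
- A proof that one priority ticket per buyer reduces the loss to $22/(1-\gamma)$ in every equilibrium with sincere values (Theorem 5). Non-identical buyers are covered if the tickets carry weights that depend on the priors.

We begin with the model and the capped values. Next we prove the upper bound and present the auction. We then analyze its welfare, first without tickets and then with them.

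## 2 Preliminaries

The buyers are $N=\{1,\dots,n\}$ and the real items are $X=\{1,\dots,m\}$. A dummy item $o=0$ has value and price zero. An *allocation* $\pi:N\to X\cup\{o\}$ gives each real item to at most one buyer.

We regard price floors as costs and subtract them from all prices and values. So the price of $a$ lies in $[0,\bar p_a]$, where $0\le\bar p_a<\infty$. Buyer $i$ has a private value vector $v_i$ and *profit* $u_i=v_{i\pi(i)}-p_{\pi(i)}$. The *welfare* is $\sum_i v_{i\pi(i)}$.

A *rationing system* $R$ has $R(i,a)=1$ if $i$ may demand $a$, and $R(i,a)=0$ otherwise. The dummy is always permitted. A triple $\langle p,R,\pi\rangle$ is a *constrained Walrasian equilibrium* if:

1. all prices obey their bounds;
2. each buyer gets a most profitable permitted item;
3. unsold items have price zero;
4. an item forbidden to some buyer is sold at its ceiling;
5. a buyer would demand any item forbidden to her if that one restriction were lifted.

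**The benchmark.** The vectors $v_i$ are independent. A *mechanism* maps reports in the supports of their distributions to an allocation and to prices within the bounds, possibly at random. Buyers pay only for the items they receive. The mechanism is *feasible* if

- sincere reporting maximizes the expected profit of every type when the others are sincere, and
- a sincere buyer never has negative profit.

Let $\mathrm{OPT}$ be the supremum of expected welfare over feasible mechanisms. They may depend on the priors and need not produce equilibria.

**The priors.** A probability measure $\mu$ is *$(-\gamma)$-concave* if
$$\mu(\lambda A+(1-\lambda)B)\ge\big(\lambda\mu(A)^{-\gamma}+(1-\lambda)\mu(B)^{-\gamma}\big)^{-1/\gamma}$$
for all Borel sets $A,B$ of positive measure and all $\lambda\in(0,1)$. Formulas at $\gamma=0$ are read as limits, so that case is log-concavity. The class grows with $\gamma$. It is closed under affine maps and under conditioning on convex sets.

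By Borell [1974; 1975], a measure whose support has dimension $d\ge1$ is $(-\gamma)$-concave exactly when it has a density $\Psi^{-(d+1/\gamma)}$ on a convex subset of its affine hull, with $\Psi$ positive and convex. For $\gamma=0$ the density is $e^{-\Psi}$ with $\Psi$ convex. Caplin and Nalebuff [1991] use this kind of assumption to model tastes.

**Assumption A.** *For some $\gamma\in[0,1)$, each $v_i$ has a $(-\gamma)$-concave distribution on $\mathbb R_+^m$.*

The assumption covers independent uniform or exponential values, Gaussians with any covariance conditioned on $\mathbb R_+^m$, and their nonnegative linear images. It also covers the Pareto density proportional to $(1+\sum_a v_a)^{-(m+1/\gamma)}$. It does not cover independent Pareto coordinates. Nonnegativity means that each item is worth at least its floor. We write $\theta=\gamma/(1-\gamma)$.

**Example 1.** Take one item with $\bar p=0$ and $\Pr(v_i>s)=(1+s)^{-1/\gamma}$, where $\gamma>0$. In a feasible mechanism all positive types of a buyer win with the same probability, so $\mathrm{OPT}=\mathbb E v_i=\theta$. Now suppose the item could be offered to the buyers in turn at a wasted cost of $n^\gamma-1$. The surplus net of that cost would be at least $(1-1/e)\theta n^\gamma$. So neither the full-information optimum nor the money-burning optimum is a useful bound on $\mathrm{OPT}$.

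**Example 2.** Being an equilibrium does not ensure high welfare. Let all ceilings be zero. Each buyer draws $s$ uniformly from $[0,1]$, and values item 1 at $2s$ and every other item at $s+1/m$. For large $n$, with high probability at least $m$ buyers have $s<1/m$. They make $\{2,\dots,m\}$ a minimal over-demanded set. MAPR is allowed to keep selecting the unsold part of this set and to draw lots among those buyers. Its welfare is then at most 4, while a blind lottery obtains at least $m/2$.

## 3 Capped Values and Constrained Equilibria

Define the *capped values* $\hat v_{ia}=\min(v_{ia},\bar p_a)$, and let $\mathrm{CAP}=\mathbb E\max_\pi\sum_i\hat v_{i\pi(i)}$. Lemma 1 says that this part of the welfare is never lost.

**Lemma 1.** *The expected revenue of a feasible mechanism is at most $\mathrm{CAP}$. A procedure that always yields a constrained Walrasian equilibrium for the true values has expected welfare at least $\mathrm{CAP}$.*

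*Proof.* In a feasible mechanism a price exceeds neither the ceiling nor the buyer's value. This gives the first claim.

In an equilibrium, $u_i+p_a\ge\hat v_{ia}$ for all $i$ and $a$. This follows from condition 2 if $a$ is permitted to $i$, and from condition 4 otherwise. Sum over any allocation. By condition 3, $\sum_i u_i+\sum_a p_a$ is the equilibrium welfare. □

Lemma 2 is a standard correlation-gap bound; see [Yan, 2011].

**Lemma 2.** *There is $c\in\mathbb R_+^m$ such that, with $h(v)=\max_a(\hat v_a-c_a)^+$ and $H_i=\mathbb E h(v_i)$,*
$$\sum_a c_a+\sum_i H_i\le\frac{e}{e-1}\,\mathrm{CAP}.$$

*Proof.* First suppose the capped values have finite support. By linear programming duality, the minimum of the left side over $c\ge0$ is the value of the following problem. Each buyer selects at most one item, at random as a function of her own type. Each item is selected at most once in expectation. The expected total capped value of the selections is maximized.

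Make optimal selections independently, and give each item to its selector of highest capped value. Let $\sigma_i$ be the probability that $i$ selects $a$ with $\hat v_{ia}>s$. Since $\sum_i\sigma_i\le1$,
$$1-\prod_i(1-\sigma_i)\ge(1-1/e)\sum_i\sigma_i .$$
Integrating over $s$ and summing over $a$ proves this case.

In general, round the bounded capped values down to multiples of $\varepsilon$. This does not increase $\mathrm{CAP}$, and it changes the left side by at most $n\varepsilon$. Let $\varepsilon\to0$. The minimum over $c$ is attained because the left side is continuous and at least $\sum_a c_a$. □

We fix this $c$ from now on. For every $v$ and $a$,
$$v_a\le c_a+h(v)+(v_a-\bar p_a)^+.\tag{1}$$

## 4 An Upper Bound for Feasible Mechanisms

Can a mechanism reserve items for rare buyers with very high values? We show that it can do so only by collecting comparable payments. The first step is a one-dimensional fact.

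**Lemma 3.** *Let $s\ge0$ have mean 1 and a $(-\gamma)$-concave distribution. Then $\mathbb E(s-r)^+\le(1+\theta r)\Pr(s>r)$ for all $r\ge0$.*

*Proof.* The claim is clear for a point mass. Otherwise let $S(r)=\Pr(s>r)$. Where $S>0$, put $\eta=-S'/S$ and $M(r)=\mathbb E(s-r)^+/S(r)$.

The definition applied to half-lines shows that $S^{-\gamma}$ is convex ($-\ln S$ if $\gamma=0$). Its tangent at $r$ gives
$$S(r+t)\le S(r)\,(1+\gamma\eta(r)t)^{-1/\gamma}.$$
Integrating over $t\ge0$ gives $\eta M\le1/(1-\gamma)$. Hence $M'=\eta M-1\le\theta$, except possibly at the left end of the support. Since $M$ is continuous and $M(0)=1$, the claim follows. □

Fix a feasible mechanism. Let $x_i(v)\in[0,1]^m$ and $y_i(v)\ge0$ be the assignment probabilities and the expected payment of buyer $i$ when she reports $v$. Put
$$q_i=\mathbb E x_i(v_i),\qquad \bar y_i=\mathbb E y_i(v_i),\qquad V_i=\mathbb E[v_i\cdot x_i(v_i)].$$
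The expected welfare is $\sum_iV_i$. Also $\sum_a q_{ia}\le1$ and $\sum_i q_{ia}\le1$.

**Theorem 1.** *Suppose Assumption A holds. Let $b\ge0$ and $w>0$ be vectors in $\mathbb R^m$, and let $W\ge\mathbb E\max_a(v_{ia}-b_a)^+/w_a$. Then every feasible mechanism satisfies*
$$(1-\gamma)V_i\le\bar y_i+4\,(b+Ww)\cdot q_i .$$

The proof uses the localization method of Lovász and Simonovits [1993], in the spirit of the isoperimetric inequality of Kannan *et al.* [1995]. We need the following form.

**Localization theorem** [Fradelizi and Guédon, 2004]. *Let $f,g$ be upper semicontinuous on a compact convex set. Consider the $(-\gamma)$-concave probability measures on this set with $\int f\ge0$. If there are any, then $\int g$ is maximized by one that is supported on a point or a segment.*

*Proof of Theorem 1.* We drop the index $i$. Take $W'>W$ and put $z=b+W'w$.

Let $O$ be the closure of the set consisting of $(0,0)$ and all options $(x(v),y(v))$. It is compact. For $v\in\mathbb R^m$ define
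$$u(v)=\max_{(x,y)\in O}(v\cdot x-y).$$
Let $k(v)$ be the minimum of $(4+3\theta)\,z\cdot x+\theta y$ over the options attaining this maximum. Then $u$ is convex and nonnegative, and $k$ is lower semicontinuous. By feasibility, $(x(v),y(v))$ attains the maximum for every $v$ in the support.

*Claim. If $\nu$ is $(-\gamma)$-concave, is supported on a point or a segment in $\mathbb R_+^m$, and has mean $\bar v\le z$, then $\int u\,d\nu\le\int k\,d\nu$.*

For a point, $u(v)\le v\cdot x\le z\cdot x$ for every optimal option.

For a segment, let $v^0$ be an endpoint nearest to $\bar v$, and put $d=\bar v-v^0\le z$. Write the points as $v(s)=v^0+sd$ with $s\in[0,L]$. Then $\mathbb Es=1$ and $L\ge2$. The vectors $v(0)$ and $v(2)$ are nonnegative with sum $2\bar v$. For $s\ge2$ we have $v(s)=s\bar v-(s-1)v^0\le s\bar v$. Hence
$$v(s)\le\max(2,s)\,z .$$

Let $\varphi(s)=u(v(s))$, and let $s^*$ minimize $\varphi$ on $[0,L]$. Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1(s)=\varphi(\min(s,s^*))$. The function $\varphi_1$ is nonnegative and nonincreasing. The function $\varphi_2$ is convex and nondecreasing, and vanishes on $[0,s^*]$. So $\varphi_2$ is a nonnegative mixture of the functions $(s-r)^+$ with $r\ge0$. Applying Lemma 3 to each of them gives
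$$\mathbb E\varphi_2\le\mathbb E\big[\varphi_2'+\theta(s\varphi_2'-\varphi_2)\big].\tag{2}$$

Both $\varphi_1$ and $1/\max(2,s)$ are nonincreasing, and $\mathbb E\max(2,s)\le3$. Chebyshev's association inequality and Jensen's inequality give
$$\mathbb E\varphi_1\le3\,\mathbb E\big[\varphi_1/\max(2,s)\big].\tag{3}$$

For almost every $s$, each optimal option $(x,y)$ at $v(s)$ has $d\cdot x=\varphi'(s)$. Therefore
$$\varphi_2'\le z\cdot x,\qquad s\varphi_2'-\varphi_2\le y+\varphi_1,\qquad \frac{\varphi_1}{\max(2,s)}\le z\cdot x .$$
The middle expression is zero for $s<s^*$, and equals $y-v^0\cdot x+\varphi_1$ for $s>s^*$. The last inequality follows from $\varphi_1\le\varphi\le v(s)\cdot x$.

Choose the option that defines $k(v(s))$, and add the three inequalities with weights $1$, $\theta$ and $3(1+\theta)$. Taking expectations and using (2) and (3), we obtain
$$\mathbb E\varphi_2+(1+\theta)\mathbb E\varphi_1\le\mathbb Ek+\theta\,\mathbb E\varphi_1 .$$
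This proves the claim.

Now condition the prior on $[0,j]^m$. Put $f(v)=W'-\max_a(v_a-b_a)^+/w_a$ and $g=u-k$. For large $j$ the conditioned prior has $\int f\ge0$. Since $f$ is concave, every measure with $\int f\ge0$ has mean at most $z$. By localization and the claim, the conditioned prior has $\int g\le0$. Letting $j\to\infty$,
$$V-\bar y=\mathbb Eu\le\mathbb Ek\le(4+3\theta)\,z\cdot q+\theta\bar y .$$
Finally use $1+\theta=1/(1-\gamma)$ and let $W'\to W$. □

## 5 Mechanism for Resource Allocation with Priorities

We now present the *priority auction* (PA). It is an ascending auction in the style of Demange *et al.* [1986], with personal price limits as in [Aggarwal *et al.*, 2009] and priority rationing as in [Andersson and Svensson, 2014]. Our priors allow ties, for instance between identical flats, so we give a version that works at every profile.

Each item $a$ has a strict priority order on the buyers. If $i$ is in position $j$ of this order, put $\rho_{ia}=na+1-j$. These integers are positive and distinct.

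The auction keeps *extended prices* $P_a\in\mathbb R\times\mathbb Z$, ordered lexicographically. A real number $r$ is identified with $(r,0)$. Item $a$ is *open* to $i$ if $P_a<L_{ia}:=(\bar p_a,\rho_{ia})$, and *closed* otherwise. The dummy is always open. Let $U_i(P)$ be the maximum of $v_{ia}-P_a$ over the items open to $i$. She *demands* the open items that attain it.

An *alternating path* passes from a buyer to an item she demands, then to the holder of that real item, and so on, without repetition. *Shifting* along a path that ends at an item gives each buyer on it the next item.

**PA**

**(1)** Set $P=0$. Nobody has entered.

**(2)** If all buyers have entered, go to (6). Otherwise a new buyer enters and becomes the *root*.

**(3)** Let $B$ and $T$ be the buyers and items reachable from the root by alternating paths. If $T$ contains $o$ or an unheld item, shift along a path to it and go to (2).

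**(4)** Raise all prices in $T$ by $\delta$, the least of the following quantities:

- $U_i(P)-(v_{ia}-P_a)$, for $i\in B$ and $a\notin T$ open to $i$;
- $L_{ja}-P_a$, for $j\in N$ and $a\in T$ open to $j$.

**(5)** If some $a\in T$ has become closed to its holder $j$, take it from her, shift along a path to $a$ found in (3), and make $j$ the root. In either case go to (3).

**(6)** Output the allocation and the first coordinates $p$ of $P$. Set $R(i,a)=0$ exactly when $v_{ia}-p_a>u_i$.

**Theorem 2.** *For any fixed priorities and any reports, PA finds a constrained Walrasian equilibrium for the reported values in $O(n^2m^3)$ arithmetic operations. Sincere reporting is a dominant strategy.*

*Proof.* We first check two invariants: every holder demands her item, and every item with $P_a>0$ is held.

Two items demanded by the same buyer have prices with the same second coordinate. So in step (4) all prices in $T$ share their second coordinate. As the $\rho_{ia}$ are distinct, a raise closes at most one buyer–item pair. By the choice of $\delta$, all other demands of buyers in $B$ survive. Holders outside $B$ still demand their items. The path in step (5) does not use the closed pair, and no held item becomes unheld. So both invariants are kept.

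At most $nm$ raises close a pair, and step (3) shifts $n$ times. Every other raise enlarges $T$. So there are $O(nm^2)$ rounds, each taking $O(nm)$ operations.

At the end, an item with $P_a>0$ is open to its holder, so prices obey the bounds. Moreover:

$(*)$ *If $a$ is closed to $i$, then $p_a=\bar p_a$, and $a$ is held by a buyer who precedes $i$ in its order.*

If $R(i,a)=0$, then $a$ is closed to $i$, which gives condition 4. Condition 3 is the second invariant. Conditions 2 and 5 follow from the definition of $R$.

For incentives we adapt the blocking argument of Gale and Sotomayor [1985]. Suppose buyer $k$ gains by misreporting. Treat the others' reports as their values. Let $P$ be the final prices of the sincere run, and let $P',\pi'$ result from the misreport. Put
$$N^+=\{i:v_{i\pi'(i)}-P'_{\pi'(i)}>U_i(P)\},\qquad J=\{a\in X:P'_a<P_a\}.$$
Then $k\in N^+$. If $\pi'(i)\notin J$, this item is open to $i$ at $P$ and no more expensive there, so $i\notin N^+$. Hence $1\le|N^+|\le|J|$.

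Consider the last raise of the sincere run in which $T$ meets $J$. Just before it, all items of $J$ are held, because those outside $T$ already have their final positive prices. Take their $|J|$ holders. Add the buyer who immediately precedes the first item of $J$ on some alternating path from the root to $T\cap J$. She holds no item of $J$.

Each of these $|J|+1$ buyers $i$ demands some $a\in J$ just before the raise. After it, the price of $a$ is final. The choice of $\delta$ and the fact that prices never fall give
$$U_i(P)\le v_{ia}-P_a\quad\text{and}\quad P_a\le L_{ia}.$$
So at $P'$ the item $a$ is open to $i$ and yields more than $U_i(P)$. Thus $i\in N^+$ if $i\ne k$, and $k\in N^+$ already. This contradicts $|N^+|\le|J|$. □

Lemma 4 gives the profits that priority guarantees. For its second part, consider *serial choice at the ceilings*. Let $A_1=X$. Buyer $i$ picks an item of $A_i\cup\{o\}$ that maximizes $v_{ia}-\bar p_a$, taking the smallest index in a tie. Removing her pick from $A_i$ gives $A_{i+1}$.

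**Lemma 4.** *Suppose buyers report sincerely.*

*(a) If $i$ is first in the order of $a$, then $u_i\ge(v_{ia}-\bar p_a)^+$.*

*(b) If all items have the order $1,\dots,n$, then $u_i\ge(v_{ia}-\bar p_a)^+$ for every $a\in A_i$.*

*Proof.* It suffices to show that $a$ is open to $i$ at the end. In (a) this follows from $(*)$.

For (b) use induction on $i$. Suppose $a\in A_i$ is closed to $i$. By $(*)$ it is held by some $j<i$. The pick $a'$ of $j$ in serial choice differs from $a$, and by induction it is open to $j$. With $\rho_{jo}=0$, we have
$$v_{ja'}-P_{a'}\ge(v_{ja'}-\bar p_{a'},-\rho_{ja'})>(v_{ja}-\bar p_a,-\rho_{ia})\ge v_{ja}-P_a .$$
The strict inequality holds because $j$ picked $a'$ over $a$, and in a tie $a'<a$ gives $\rho_{ja'}<\rho_{ia}$. So $j$ does not demand $a$, a contradiction. □

## 6 Expected Welfare of Priority Rationing

Serial choice sorts the items into $O(\log m)$ classes by scale. We bound the values within each class, and then pay the logarithm of the number of classes to combine the bounds. Two lemmas prepare for this. Lemma 5 is Borell's tail estimate.

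**Lemma 5.** *Let $v$ be $(-\gamma)$-concave, and let $\|\cdot\|$ be a seminorm with $\Pr(\|v\|\le1)\ge3/4$. Then $\Pr(\|v\|>r)\le(1+\gamma r/2)^{-1/\gamma}$ for $r>1$, and $\mathbb E\|v\|\le3/(1-\gamma)$.*

*Proof.* Let $\lambda=2/(r+1)$ and $\tau=\Pr(\|v\|>r)$, which we may assume positive. If $\|v'\|>r$ and $\|v''\|\le1$, then $\|\lambda v'+(1-\lambda)v''\|>1$. For $\gamma>0$, concavity therefore gives
$$4^\gamma\le\lambda\tau^{-\gamma}+(1-\lambda)(4/3)^\gamma .$$
Hence $\tau^{-\gamma}\ge1+(3^\gamma-1)/\lambda\ge1+\gamma r/2$. The case $\gamma=0$ follows by taking limits. Integration gives the bound on the mean. □

Lemma 6 says that a maximum of $K$ seminorms costs only a factor of order $\log K$, even when the tails are polynomial. Its proof passes to a log-concave vector; compare [Bobkov, 2010].

**Lemma 6.** *Let $v$ be $(-\gamma)$-concave, and let $K$ seminorms each satisfy $\Pr(\|v\|_k\le1)\ge7/8$. Then*
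$$\mathbb E\max_k\|v\|_k\le\frac{384\ln(8K)}{1-\gamma}.$$

*Proof.* We first write $v=Y/Z$ in distribution, with $(Y,Z)$ log-concave and $Z>0$. If $v$ is log-concave, take $Z=1$. Otherwise write $v=v^0+A\xi$, where $A$ is a matrix and $\xi\in\mathbb R^d$ has density $\Psi^{-(d+1/\gamma)}$. Let $(\zeta,Z)$ have density proportional to
$$Z^{1/\gamma-1}\exp\big(-Z\,\Psi(\zeta/Z)\big)$$
on the cone where $Z>0$ and $\zeta/Z$ lies in the domain of $\Psi$. This density is log-concave, because $1/\gamma>1$ and the perspective of a convex function is convex. Substituting $\zeta=Z\xi$ and integrating over $Z$ gives a constant times $\Psi(\xi)^{-(d+1/\gamma)}$. So $Y=Zv^0+A\zeta$ works.

Rescale $(Y,Z)$ so that $\mathbb EZ=1$. Markov's inequality gives $\Pr(Z\le8)\ge7/8$, so $\Pr(\|Y\|_k\le8)\ge3/4$. Put $r=2\ln(8K)$. By Lemma 5 with $\gamma=0$ and a union bound, $\max_k\|Y\|_k\le8r$ with probability at least $7/8$.

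Lemma 3 with $\gamma=0$ gives $\Pr(Z>1/8)\ge\mathbb E(Z-1/8)^+\ge7/8$. Hence $\max_k\|v\|_k\le64r$ with probability at least $3/4$. Apply Lemma 5 to this maximum divided by $64r$. □

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let the buyers be i.i.d. and satisfy Assumption A, let the ceilings be arbitrary, and put $\ell=\min(n,m)$. Run PA with one priority order for all items, chosen independently of the values. Its expected welfare $\mathrm{ALG}$ under sincere reports satisfies*
$$\mathrm{OPT}\le\frac{C\ln\ln(\ell+2)}{(1-\gamma)^2}\,\mathrm{ALG}.$$

*Proof.* We may take the order to be $1,\dots,n$. Let $v$ be a fresh draw from the prior, and put
$$f(A)=\mathbb E\max_{a\in A}(v_a-\bar p_a)^+,\qquad f(\emptyset)=0.$$
For the sets $A_i$ of serial choice, let $F=\sum_{i=1}^n f(A_i)$. Since $A_i$ is independent of $v_i$, Lemma 4(b) gives $\mathbb EF\le\mathrm{ALG}$.

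Fix a feasible mechanism and put $Q=\sum_iq_i$. Then $Q_a\le1$ and $\sum_aQ_a\le\ell$. Also fix one realization of the chain $A_1\supseteq\dots\supseteq A_n$. We bound the mechanism's expected welfare in terms of this chain.

Let $i(a)$ be the last $i\le n$ with $a\in A_i$, and put $g_a=f(A_{i(a)})$. Each $i<n$ equals $i(a)$ for at most one item. Therefore
$$g\cdot Q\le nf(A_n)+\sum_{i<n}\big(f(A_i)-f(A_n)\big)=F.$$

Let $K=1+\lceil\log_2\ell\rceil$ and $\beta_k=2^kF/\ell$ for $0\le k<K$. Put $a$ in class $G_k$ for the least $k$ with $g_a\le\beta_k$, and set $g'_a=\beta_k$. Then $g'_a\le2g_a+F/\ell$, so $g'\cdot Q\le3F$. A nonempty class $G_k$ lies in $A_{i(a)}$ for its member $a$ with least $i(a)$. Hence $f(G_k)\le\beta_k$.

Let $H$ be the common value of the $H_i$. For $\varepsilon>0$ define
$$w_a=c_a+8(H+g'_a)+\varepsilon,\qquad \|v\|_k=\max_{a\in G_k}|v_a|/w_a,$$
where an empty maximum is zero. By (1) and Markov's inequality, $\Pr(\|v\|_k\le1)\ge7/8$. Lemma 6 now gives
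$$\mathbb E\max_av_a/w_a\le W:=\frac{384\ln(8K)}{1-\gamma}.$$

Apply Theorem 1 with $b=0$, sum over the buyers, and let $\varepsilon\to0$. By Lemmas 1 and 2,
$$(1-\gamma)\sum_iV_i\le\mathrm{CAP}+4W\Big(\sum_ac_a+8nH+24F\Big)\le\mathrm{CAP}+4W(13\,\mathrm{CAP}+24F).$$
Average over the chain. Since $\mathrm{CAP}\le\mathrm{ALG}$ by Lemma 1 and Theorem 2, we get $(1-\gamma)\mathrm{OPT}\le(1+148W)\mathrm{ALG}$. □

The constant is large, and we have not tried to optimize it. When all ceilings are zero, $\mathrm{CAP}=0$ and $\mathbb EF$ is exactly the expected welfare of serial dictatorship. So the same bound compares serial dictatorship with every Bayesian incentive compatible mechanism without money.

Call a mechanism *universally strategyproof* if it is a lottery over deterministic mechanisms in which sincerity is a dominant strategy. PA with a random order is one. Theorem 4 shows that the order of growth in Theorem 3 is the best possible in this class.

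**Theorem 4.** *For infinitely many $m$ there is an economy with $n\ge m$ i.i.d. buyers, a log-concave prior on $\mathbb R_+^m$ and zero ceilings, in which every universally strategyproof mechanism has expected welfare $O(\mathrm{OPT}/\log\log m)$. This holds even if the mechanism knows the prior.*

*Proof.* Let $K\ge2$, $M=K+2$ and $n=KM^K$. There are $K$ tiers, and tier $k$ has $M^k$ identical items. So $m\le n$ and $\log\log m=\Theta(\log K)$. Each buyer draws independent $\xi_1,\dots,\xi_K$ from the standard exponential distribution conditioned on $[0,K]$. Her value for an item of tier $k$ is $M^{-k}(1+\xi_k)$. This prior is log-concave.

Every type strictly ranks the tiers in the order $1,\dots,K$, followed by $o$. So in a deterministic strategyproof mechanism, a buyer's tier cannot depend on her own report. It is therefore independent of her values. As $\mathbb E\xi_k\le1$, each tier contributes at most 2 to the expected welfare. The total is at most $2K$, and this bound passes to lotteries.

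Now let each buyer apply to the tier with her largest $\xi_k$. In each tier choose $M^k$ applicants uniformly, or all of them if there are fewer. By Jensen's inequality, an applicant to tier $k$ is chosen with probability at least
$$\frac{M^k}{M^k+n/K}\ge\frac{M^k}{2M^K}.$$
Discard chosen applicants at a tier-dependent rate, so that this probability becomes exactly $M^k/(2M^K)$.

Applying to tier $k$ is now worth $(1+\xi_k)/(2M^K)$, so this mechanism is feasible. Since $\Pr(\xi_k>\ln K)\ge1/(2K)$, the largest $\xi_k$ exceeds $\ln K$ with probability at least $1-e^{-1/2}>1/3$. Thus $\mathrm{OPT}\ge(K\ln K)/6$. □

## 7 Priority Tickets and Strategic Issues

In Theorem 4 the loss arises because a buyer cannot trade a small chance at a good item for a larger chance at a worse one. A small change to PA allows this. The device is the target school of Abdulkadiroğlu *et al.* [2015], used here together with prices.

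**Ticket auction**, with weights $\omega_i>0$

**(1)** Each buyer reports her values and places one ticket on a real item.

**(2)** The seller orders the buyers by independent exponential clocks with rates $\omega_i$. With equal weights this is a uniform lottery.

**(3)** Each item ranks its ticket holders first and the other buyers after them. Both groups follow the order from (2).

**(4)** The seller runs PA.

By Theorem 2, a sincere report is optimal whatever tickets are placed. A *sincere equilibrium* is a Bayes–Nash equilibrium, possibly mixed, in which values are reported sincerely. One exists, because the choice of tickets is a game with finitely many actions, independent types and integrably bounded payoffs [Balder, 1988].

**Theorem 5.** *Suppose Assumption A holds and the ceilings are arbitrary. If the buyers are i.i.d. and the weights are equal, then every sincere equilibrium of the ticket auction has expected welfare*
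$$\mathrm{ALG}\ge\frac{1-\gamma}{22}\,\mathrm{OPT}.$$
*For independent non-identical buyers, the same holds for suitable weights that depend on the priors and the ceilings. In both cases every realized outcome is a constrained Walrasian equilibrium.*

*Proof.* The last statement is Theorem 2, and with Lemma 1 it gives $\mathrm{CAP}\le\mathrm{ALG}$.

Consider any weights and any sincere equilibrium. Let $r_a$ be the expected total weight of the tickets on $a$, so that $\sum_ar_a=\sum_i\omega_i$. Put $w_{ia}=1+r_a/\omega_i$.

Suppose $i$ places her ticket on $a$, and the other tickets there have total weight $Z$. She is first on $a$ with probability $\mathbb E[\omega_i/(\omega_i+Z)]\ge1/w_{ia}$. By Lemma 4(a), her expected equilibrium profit is therefore at least
$$W_i:=\mathbb E\max_a(v_{ia}-\bar p_a)^+/w_{ia}.$$
Hence $\sum_iW_i\le\mathrm{ALG}$.

Put $\Gamma_i=W_i+H_i$. By (1) and $w_{ia}\ge1$, we have $\mathbb E\max_a(v_{ia}-c_a)^+/w_{ia}\le\Gamma_i$. For a feasible mechanism define
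$$\Delta_i=\tfrac14\big((1-\gamma)V_i-\bar y_i\big)-c\cdot q_i .$$
Theorem 1 with $b=c$, together with the constraints on the $q_i$, gives
$$\Delta_i\le\Gamma_i\Big(1+\frac{r\cdot q_i}{\omega_i}\Big),\qquad\sum_ir\cdot q_i\le\sum_i\omega_i.\tag{4}$$

*Case I: i.i.d. buyers and equal weights.* All $\Gamma_i$ are equal, so (4) gives $\sum_i\Delta_i\le2\sum_i\Gamma_i$.

*Case II: non-identical buyers.* The numbers $\Delta_i$ depend neither on the weights nor on the equilibrium. So we may fix the feasible mechanism first and choose $\omega_i=\Delta_i^++\varepsilon$. By (4) and the Cauchy–Schwarz inequality,
$$\sum_i(\Gamma_i+\varepsilon)\ge\sum_i\frac{\omega_i^2}{\omega_i+r\cdot q_i}\ge\frac12\sum_i\omega_i\ge\frac12\sum_i\Delta_i .$$

In both cases, with $\varepsilon=0$ in Case I, Lemmas 1 and 2 give
$$(1-\gamma)\sum_iV_i\le\mathrm{CAP}+4\sum_ac_a+8\sum_i(H_i+W_i)+8n\varepsilon\le\Big(9+\frac{8e}{e-1}\Big)\mathrm{ALG}+8n\varepsilon .$$
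The coefficient is less than $21.7$. In Case I take the supremum over feasible mechanisms. In Case II we may assume $\mathrm{OPT}>0$. Choose the mechanism close enough to optimal, and $\varepsilon$ small enough, for the gap between $21.7$ and $22$ to absorb both errors. □

## 8 Conclusion

Under Assumption A with fixed $\gamma$, insisting on a constrained Walrasian equilibrium costs only a constant factor of the welfare that the price bounds allow. For i.i.d. buyers this is achieved by an auction that gives everyone one equal ticket and knows nothing about the prior. If universal strategyproofness is also required, the worst-case loss for i.i.d. buyers is $\Theta(\log\log m)$, and a single priority lottery attains it.

Several cases remain open. Our bounds do not cover values below the floors, priors outside Assumption A, or values correlated across buyers. Theorem 3 is proved only for identically distributed buyers. The best constant in Theorem 5 is also unknown.
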